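\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Identifiability of GLM-PO2PLS\\ Using Explicit Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GLM-PO2PLS model of Gu, el Bouhaddani, Houwing-Duistermaat and Uh relates an outcome to the latent variables shared by two omic datasets. Their main theorem is that the parameters are identifiable up to sign. Its proof relies on an earlier identifiability theorem for the omic part of the model. We give a self-contained proof in three short steps, which computes every parameter from the covariance matrix. The only real difficulty, separating joint from specific variation when their loadings are not orthogonal, is settled by a one-line matrix identity. The same formulas yield the asymptotic normality of the maximum likelihood estimator, and a monotonicity argument extends identifiability to binary outcomes. Examples show that two standard conditions, left unstated in the original theorem, cannot be omitted.
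\end{abstract}

\noindent\textbf{Keywords:} Identifiability; PLS methods; Latent variable models; Generalized inverse; Generalized linear models.

\section{Introduction}

When two omic datasets are measured on the same subjects, some of their variation is shared and some belongs to one dataset alone. Latent variable models describe these parts by loadings and variances. Such quantities can be interpreted, and their association with a disease can be tested, only if the distribution of the data determines them.

The decomposition into joint, specific and residual parts considered here comes from O2PLS~\cite{Trygg}. Identifiability has been studied for several probabilistic models of this kind. In probabilistic PLS (PPLS)~\cite{PPLS} there are no specific parts, and the parameters are identifiable up to sign. Supervised integrated factor analysis (SIFA)~\cite{Li} and multi-channel factor analysis~\cite{Stanton} have specific parts, but use the same joint variables for all datasets. In~\cite{Stanton}, the parts are separated by studying the orthogonal matrices that carry one set of loadings to another. Probabilistic O2PLS (PO2PLS)~\cite{PO2PLS} gives each dataset its own joint variables. Their variances cannot be read from the cross-covariance, and within each dataset they are mixed with specific variation.

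Gu et al.~\cite{Gu} added an outcome to PO2PLS and called the resulting model GLM-PO2PLS. Their Theorem~2.1 asserts identifiability up to sign for a normal outcome. Its proof takes eleven of the fourteen parameters from the identifiability theorem of~\cite{PO2PLS}, and then treats the three outcome parameters. They obtain asymptotic normality, their Theorem~2.2, from a general result of Shapiro~\cite{Shapiro}.

In this paper, we prove both theorems without these results, by solving for the parameters. The key observation is that multiplying the noise-free covariance matrix of a dataset on both sides by the joint loadings leaves a specific term behind, whereas doing the same to its \emph{generalized inverse} does not. No rotations need to be analyzed, and the specific loadings need not be orthogonalized against the joint ones.

Section~2 recalls the model and proves identifiability and asymptotic normality for a normal outcome, followed by identifiability for a binary outcome. Section~3 gives examples showing why the conditions are needed. Section~4 discusses the relation to earlier arguments.

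\section{Methods}

We keep the notation of~\cite{Gu}. The omic data are row-vectors $x$ and $y$ of lengths $p$ and $q$, which follow the PO2PLS equations
\begin{equation}\label{eq:model}
x=tW^\top+t_\perp W_\perp^\top+e,\qquad
y=uC^\top+u_\perp C_\perp^\top+f,\qquad
u=tB+h.
\end{equation}
The joint variables $t$ and $u$ have length $r\geq1$, the specific variables $t_\perp$ and $u_\perp$ have lengths $r_x,r_y\geq 0$, and $B$ is diagonal. The vectors $t,h,t_\perp,u_\perp,e,f$ are independent, centered and normal. Their covariance matrices $\Sigma_t,\Sigma_h,\Sigma_{t_\perp},\Sigma_{u_\perp},\sigma_e^2I_p,\sigma_f^2I_q$ are diagonal and positive definite.

Put $D=\Sigma_tB$. Then $u$ has covariance matrix $\Sigma_u=BD+\Sigma_h$, and the covariance matrix of $(x,y)$ has blocks
\begin{equation}\label{eq:cov}
\begin{aligned}
\Sigma_{xy}&=WDC^\top,\\
\Sigma_x&=W\Sigma_tW^\top+W_\perp\Sigma_{t_\perp}W_\perp^\top+\sigma_e^2I_p,\\
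\Sigma_y&=C\Sigma_uC^\top+C_\perp\Sigma_{u_\perp}C_\perp^\top+\sigma_f^2I_q.
\end{aligned}
\end{equation}

\subsection{The GLM-PO2PLS model}

The outcome $z$ is tied to the omics only through the joint variables. That is, $(t,h,z)$ is independent of $(t_\perp,u_\perp,e,f)$, and
\begin{equation}\label{eq:glm}
\eta(\E[z\mid t,h])=a_0+ta^\top+hb^\top
\end{equation}
for a known link function $\eta$. Written in terms of $t$ and $u$, the predictor has coefficients $a-bB$ and $b$, so our results cover that parametrization too.

A \emph{sign change} replaces
\[
(W,C,a,b)\ \text{by}\ (W\Delta,C\Delta,a\Delta,b\Delta),\qquad
W_\perp\ \text{by}\ W_\perp\Delta_x,\qquad
C_\perp\ \text{by}\ C_\perp\Delta_y,
\]
where $\Delta,\Delta_x,\Delta_y$ are diagonal with diagonal entries $\pm1$. It does not affect the distribution of $(x,y,z)$. The parameters are \emph{identifiable up to sign} if this distribution determines them up to a sign change.

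\subsection{The GLM-PO2PLS model with a normally distributed outcome}

Here $z=ta^\top+hb^\top+g$, where $g\sim\mathcal N(0,\sigma_g^2)$ is independent of the variables in~\eqref{eq:model} and $\sigma_g^2>0$. We write
\[
\theta=(W,C,W_\perp,C_\perp,a,b,B,\Sigma_t,\Sigma_{t_\perp},\Sigma_{u_\perp},\sigma_e^2,\sigma_f^2,\Sigma_h,\sigma_g^2)
\]
for the parameters and $\Sigma_\theta$ for the covariance matrix of $(x,y,z)$.

\paragraph{Identifiability of GLM-PO2PLS}
Besides diagonal latent covariance matrices, the conditions listed in~\cite{Gu} are the following.
\begin{itemize}
\item[(A1)] Each of $W,C,W_\perp,C_\perp$ has orthonormal columns.
\item[(A2)] Each of $[W\ W_\perp]$ and $[C\ C_\perp]$ has linearly independent columns.
\item[(A3)] The diagonal of $B$ is positive, and that of $D$ is strictly decreasing.
\end{itemize}
Two more conditions must be read into the theorem, since it is false without either one (Section~\ref{sec:examples}). Both are standard, and both are explicit in SIFA~\cite[Section~2.2]{Li}.
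\begin{itemize}
\item[(A4)] $r+r_x<p$ and $r+r_y<q$.
\item[(A5)] The diagonals of $\Sigma_{t_\perp}$ and $\Sigma_{u_\perp}$ are strictly decreasing.
\end{itemize}
Condition (A5) serves only to single out the individual specific components.

\begin{theorem}\label{thm:id}
Under \textup{(A1)--(A4)}, the distribution of $(x,y,z)$ determines $(W,C,a,b)$ up to a sign change, and it determines
\[
B,\ \Sigma_t,\ \Sigma_h,\ \sigma_e^2,\ \sigma_f^2,\ \sigma_g^2,\
W_\perp\Sigma_{t_\perp}W_\perp^\top,\ C_\perp\Sigma_{u_\perp}C_\perp^\top
\]
exactly. Under \textup{(A1)--(A5)}, all of $\theta$ is identifiable up to sign.
\end{theorem}

\begin{proof}
We compute the parameters from $\Sigma_\theta$.

\emph{Step 1: joint loadings.}
By (A1), $\Sigma_{xy}\Sigma_{xy}^\top=WD^2W^\top$ is a spectral decomposition. By (A3), its nonzero eigenvalues are simple and listed in decreasing order. It therefore determines $D$, and each column of $W$ up to sign. Fix these signs by a sign change. Then $C=\Sigma_{xy}^\top WD^{-1}$.

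\emph{Step 2: variances and specific parts.}
The matrix
\[
M=\Sigma_x-\sigma_e^2I_p=W\Sigma_tW^\top+W_\perp\Sigma_{t_\perp}W_\perp^\top
\]
is positive semidefinite, and singular by (A4). So $\sigma_e^2$ is the smallest eigenvalue of $\Sigma_x$, and we know $M$ and its Moore--Penrose inverse $M^+$. By (A2), the linear system $W^\top V=\Sigma_t^{-1}$, $W_\perp^\top V=0$ has a solution $V$. It satisfies $MV=W$, whence
\begin{equation}\label{eq:key}
W^\top M^+W=V^\top MM^+MV=V^\top MV=V^\top W=\Sigma_t^{-1}.
\end{equation}
This gives $\Sigma_t$, and then $W_\perp\Sigma_{t_\perp}W_\perp^\top=M-W\Sigma_tW^\top$. Under (A5), the last matrix determines $\Sigma_{t_\perp}$, and $W_\perp$ up to sign, as in Step~1. The same computation with $\Sigma_y$ and $C$ gives $\sigma_f^2$, $\Sigma_u$ and the specific part of $y$. Then $B=\Sigma_t^{-1}D$ and $\Sigma_h=\Sigma_u-BD$.

\emph{Step 3: outcome.}
By (A1), the differences $xW-t$ and $yC-u$ are linear in $(t_\perp,u_\perp,e,f)$, so they are centered and independent of $z$. Hence
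\begin{equation}\label{eq:moments}
\E[zt]=\E[zx]W,\qquad \E[zh]=\E[zy]C-\E[zx]WB,
\end{equation}
and the right-hand sides are known. Finally, $a=\E[zt]\Sigma_t^{-1}$, $b=\E[zh]\Sigma_h^{-1}$ and $\sigma_g^2=\E[z^2]-a\Sigma_ta^\top-b\Sigma_hb^\top$.
\end{proof}

This completes the proof of the main theorem. The remainder of Section~2 derives the other two theoretical claims of~\cite{Gu} from the same formulas.

\subsubsection{Statistical inference}

Fix $p,q,r,r_x,r_y$, and let $\Theta$ be the set of parameters satisfying (A1)--(A5). Matrices with orthonormal columns form a smooth manifold, and the other constraints are open, so $\Theta$ is a smooth manifold. Suppose that we observe $N$ independent subjects with true parameter $\theta_0\in\Theta$. Call $\theta$ \emph{aligned} if each column of $W$, $W_\perp$ and $C_\perp$ has nonnegative inner product with its true value. Every $\theta$ can be aligned by a sign change.

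Choose a smooth local parametrization $\phi\mapsto\theta(\phi)$ of $\Theta$ with $\theta(0)=\theta_0$, and let $K$ be its Jacobian at $0$. Write $\Sigma(\phi)=\Sigma_{\theta(\phi)}$, $\Sigma_0=\Sigma(0)$ and $J_j=\partial_j\Sigma(0)$. The Fisher information for $\phi$ is the Gram matrix
\[
\mathcal I_{jk}=\langle J_j,J_k\rangle,\qquad\text{where}\quad
\langle A,A'\rangle=\tfrac12\tr(\Sigma_0^{-1}A\Sigma_0^{-1}A')
\]
is an inner product on symmetric matrices.

\paragraph{Asymptotic distribution}
We use one fact from perturbation theory~\cite[Chapter~II]{Kato}. If a group of eigenvalues of a symmetric matrix is separated from the others, its spectral projection is locally a smooth function of the matrix. In particular, a simple eigenvalue and its suitably signed unit eigenvector are locally smooth.

\begin{theorem}\label{thm:clt}
The matrix $\mathcal I$ is invertible. With probability tending to one, the likelihood attains its maximum on $\Theta$. Any aligned maximum likelihood estimator $\hat\theta$ satisfies
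\[
N^{1/2}(\hat\theta-\theta_0)\longrightarrow\mathcal N(0,\Pi_{\theta_0})
\quad\text{in distribution},\qquad \Pi_{\theta_0}=K\mathcal I^{-1}K^\top.
\]
\end{theorem}

\begin{proof}
\emph{A smooth inverse.}
Apply Steps 1--3 to an arbitrary symmetric matrix $\Sigma$ near $\Sigma_0$, with the following conventions.
\begin{itemize}
\item To extract $W$, $W_\perp$ and $C_\perp$, keep the leading $r$, $r_x$ and $r_y$ eigenpairs, with aligned signs.
\item Let $P$ be the spectral projection for the $p-r-r_x$ smallest eigenvalues of $\Sigma_x$. Take $\sigma_e^2=\tr(P\Sigma_x)/\tr P$, use $(M+P)^{-1}-P$ in place of $M^+$, and keep only the diagonal of the left-hand side of~\eqref{eq:key}. Do the same for $y$.
\end{itemize}
These conventions change nothing when $\Sigma=\Sigma_\theta$, because $P$ then projects onto the kernel of $M$. At $\Sigma_0$, each eigenvalue or group used is separated from the others. We therefore obtain a map $G$, smooth near $\Sigma_0$. Its values satisfy (A1) by construction, and the open constraints by continuity. Choose a small closed ball $U$ of positive definite matrices, centered at $\Sigma_0$, that $G$ maps into the range of the parametrization. Then
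\begin{equation}\label{eq:inverse}
G(\Sigma_\theta)=\theta\qquad\text{for every aligned $\theta\in\Theta$ with $\Sigma_\theta\in U$.}
\end{equation}
Differentiating $G(\Sigma(\phi))=\theta(\phi)$ at $0$ shows that the $J_j$ are linearly independent, since the columns of $K$ are. So $\mathcal I$ is invertible.

\emph{Existence and rate.}
Let $S$ be the sample second-moment matrix of $(x,y,z)$. It is almost surely positive definite for $N>p+q$, and $S-\Sigma_0=O_p(N^{-1/2})$. Maximizing the likelihood amounts to minimizing $F(\Sigma_\theta)$, where
\[
F(\Sigma)=\sum_i(\lambda_i-1-\log\lambda_i)
\]
and the $\lambda_i$ are the eigenvalues of $S^{1/2}\Sigma^{-1}S^{1/2}$. We have $F(\Sigma_0)=O_p(N^{-1})$, and
$\lambda-1-\log\lambda\geq\frac18\min\{(\lambda-1)^2,1\}$ for all $\lambda>0$.
Hence the whole set $\{\Sigma:F(\Sigma)\leq F(\Sigma_0)\}$ lies within distance $O_p(N^{-1/2})$ of $\Sigma_0$. In particular, it lies in $U$ with probability tending to one. On this event the minimum is attained, because by~\eqref{eq:inverse} the model covariance matrices in $U$ form the compact set $\{\Sigma\in U:\Sigma_{G(\Sigma)}=\Sigma\}$. Also by~\eqref{eq:inverse}, $\hat\theta=\theta(\hat\phi)$ with $\hat\phi=O_p(N^{-1/2})$.

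\emph{Limit.}
With $\hat\Sigma=\Sigma(\hat\phi)$, the likelihood equations are
\[
\tr\big(\hat\Sigma^{-1}(S-\hat\Sigma)\hat\Sigma^{-1}\,\partial_j\Sigma(\hat\phi)\big)=0.
\]
Both $S-\hat\Sigma$ and $\hat\phi$ are $O_p(N^{-1/2})$, so $\langle S-\hat\Sigma,J_j\rangle=O_p(N^{-1})$. Substituting $\hat\Sigma=\Sigma_0+\sum_k\hat\phi_kJ_k+O_p(N^{-1})$ gives
\[
\sum_k\mathcal I_{jk}\hat\phi_k=\langle S-\Sigma_0,J_j\rangle+O_p(N^{-1}).
\]
The vector $(\langle S-\Sigma_0,J_j\rangle)_j$ is the average of the $N$ individual scores, which have mean zero and covariance matrix $\mathcal I$. By the central limit theorem, $N^{1/2}\hat\phi$ converges in distribution to $\mathcal N(0,\mathcal I^{-1})$. The delta method finishes the proof.
\end{proof}

The entries of $(a,b)$ are unconstrained and can be taken among the coordinates $\phi$, so their block of $\Pi_{\theta_0}$ is positive definite. If this block is estimated consistently, the Wald statistics of~\cite{Gu} for $a=b=0$ and for $a_k=b_k=0$ have limiting null distributions $\chi^2_{2r}$ and $\chi^2_2$, respectively.

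\subsection{The GLM-PO2PLS model with a binary outcome}

For a binary outcome, $z$ is Bernoulli given $(t,h)$, the link is the logit, and $a_0$ replaces $\sigma_g^2$ in $\theta$.

\paragraph{Identifiability of GLM-PO2PLS with a binary outcome}
The argument in~\cite{Gu} asserts without proof that the distribution of $(x,y,z)$ determines the joint distribution of $(x,y)$ and the unobserved linear predictor. Equation~\eqref{eq:moments} lets us avoid that step.

\begin{theorem}\label{thm:binary}
Theorem~\ref{thm:id} holds for a binary outcome, with $a_0$ in place of $\sigma_g^2$. The same parameters are identified whenever~\eqref{eq:glm} holds with $\E[z^2]<\infty$ and a strictly increasing inverse link $\mu=\eta^{-1}$ on $\mathbb R$.
\end{theorem}

\begin{proof}
Let two parameter values give the same distribution of $(x,y,z)$, and denote their outcome coefficients by $\beta=(a_0,a,b)$ and $\tilde\beta$. Steps 1 and 2 do not involve $z$. After a sign change, the two values therefore share $W,C,B,\Sigma_t$ and $\Sigma_h$, and $\omega=(1,t,h)$ has the same distribution under both.

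The derivation of~\eqref{eq:moments} did not use normality of $z$. So the two values also give the same $\E[z\omega]$, that is, $\E[\mu(\omega\beta^\top)\omega]=\E[\mu(\omega\tilde\beta^\top)\omega]$. Multiplying the difference by $(\beta-\tilde\beta)^\top$ yields
\[
\E\Big[\big\{\mu(\omega\beta^\top)-\mu(\omega\tilde\beta^\top)\big\}
\big\{\omega\beta^\top-\omega\tilde\beta^\top\big\}\Big]=0.
\]
The integrand is nonnegative and vanishes only where $\omega(\beta-\tilde\beta)^\top=0$, so this equality holds almost surely. Since $\E[\omega^\top\omega]=\diag(1,\Sigma_t,\Sigma_h)$ is positive definite, $\beta=\tilde\beta$.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples satisfy (A1)--(A3), yet are not identifiable up to sign. Thus the conditions that we have made explicit are required by the statement in~\cite{Gu}, whatever proof is used.

\subsection{As many components as variables}

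Take $p=2$, $r=r_x=1$, $W=(1,0)^\top$ and $W_\perp=(0,1)^\top$. Take also $q=2$, $r_y=0$, $C=(1,0)^\top$ and $\sigma_f^2=1$. For both rows of Table~\ref{tab:example}, every condition except (A4) holds, and
\[
\Sigma_x=3I_2,\quad D=2,\quad \Sigma_u=5,\quad
\E[zx]=2W^\top,\quad \E[zy]=2C^\top,\quad \E[z^2]=9.
\]
The two rows therefore define the same normal distribution, although they disagree even on whether $b=0$.

\begin{table}[htb]
\centering
\caption{Two parameter values with the same distribution when $r+r_x=p$.}
\label{tab:example}
\medskip
\begin{tabular}{ccccccccc}
\toprule
 & $\sigma_e^2$ & $\Sigma_t$ & $\Sigma_{t_\perp}$ & $B$ & $\Sigma_h$ & $a$ & $b$ & $\sigma_g^2$\\
\midrule
$\theta$ & 1 & 2 & 2 & 1 & 3 & 1 & 0 & 7\\
$\tilde\theta$ & 2 & 1 & 1 & 2 & 1 & 2 & $-2$ & 1\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tied or vanishing variances}

Suppose that (A1)--(A4) hold with $r_x=2$ and $\Sigma_{t_\perp}=I_2$. For every $2\times2$ rotation $R$, replacing $W_\perp$ by $W_\perp R$ preserves both these conditions and the distribution. If the specific variances are distinct but not ordered, the components can still be permuted. Without (A5), the products in Theorem~\ref{thm:id} are all that can be recovered of the specific parts, since the distribution depends on those parts only through these products.

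Positivity of the latent variances is needed too. For instance, if $h_k$ has variance zero, then $b_k$ does not affect the distribution.

\section{Discussion}

We have proved the identifiability of GLM-PO2PLS by writing down the inverse of the map from parameters to covariance matrices. The appeal to the PO2PLS theorem is replaced by the spectral theorem and identity~\eqref{eq:key}. The proof of Theorem~\ref{thm:id} uses second moments only, so it remains valid for non-normal latent variables. It also recovers the numbers of components, since $\Sigma_{xy}$ has rank $r$ and $M$ has rank $r+r_x$, and similarly for $y$.

The individual tools are known. Step~1 is the uniqueness of the singular value decomposition, as used for PPLS~\cite{PPLS}. Reading the noise variance from the smallest eigenvalues is familiar from probabilistic principal component analysis~\cite{Tipping}. Identity~\eqref{eq:key} is classical linear algebra: in the language of~\cite{Anderson}, it computes $W\Sigma_tW^\top$ as the operator $M$ shorted to the column space of $W$. For a normal outcome, Step~3 is essentially the last step of Gu et al.~\cite{Gu}. The likelihood expansion in Theorem~\ref{thm:clt} is the usual one for covariance structures (see~\cite{Shapiro}), and the monotonicity in Theorem~\ref{thm:binary} is a standard device for generalized linear models with observed covariates (see~\cite{Juditsky}). Our contribution is to combine these tools into an explicit inverse, which gives identifiability, consistency and nonsingularity of the information together. We did not have access to the text of the proof in~\cite{PO2PLS}. We therefore make no line-by-line comparison with it, and it may overlap with parts of Steps~1 and~2.

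Theorem~\ref{thm:clt} concerns a normal outcome and fixed dimensions. Asymptotic normality for a binary outcome, which~\cite{Gu} leaves open, is not addressed here. Theorem~\ref{thm:binary} supplies the identifiability that such a result would need, and it covers probit and log-linear Poisson outcomes as well.

\end{document}
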